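# The Number of States Needed to Approximate a Robust Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when ambiguity makes finite state approximations larger. Consider a robust Markov decision process with discount factor $\beta$, $m$ actions, and likelihood ratios bounded by $C>1$. We prove that the worst-case size of an $\varepsilon$-accurate approximation has a phase transition exactly at $\beta mC=1$, in two settings.

First, every countable model has one finite approximation valid at all states and all radii up to $C$. It needs $\exp(\varepsilon^{-1/2+o(1)})$ states if $\beta mC\le1$, and the exponent is strictly larger otherwise. Second, for convex switching problems in dimension $d$, the ambiguity-neutral grid size $\varepsilon^{-d/2+o(1)}$ suffices if and only if $\beta mC\le1$. For one action we find the exact exponent beyond the transition. With two or more actions and $\beta$ near one, arbitrarily small ambiguity nearly squares the grid size.

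**Keywords:** Robust Markov decision processes; state aggregation; order of convergence; differences of convex functions.

## 1 Introduction

Infinite Markov decision processes are usually solved through finite ones. Uğurlu [1] studied truncation of countable models in which nature may multiply each transition probability by at most $C$. He proved convergence under a uniform tail condition and the condition $\beta C<1$. He argued that the need to offset ambiguity by discounting distinguishes robust models from classical ones.

That distinction does not appear in the convergence of value iteration, because the robust Bellman operator is a $\beta$-contraction for every $C$ [2, 3]. We show that it does appear in the *number of states* an approximation needs. Put
$$
\kappa=mC,\qquad \alpha=\frac{\log\kappa}{\log(\kappa/\beta)} .
$$
Then $\alpha>1/2$ exactly when $\beta\kappa>1$. Theorem 3.1 concerns arbitrary countable models and arbitrary finite approximations that are accurate for every radius in $[1,C]$. Theorem 3.2 concerns a single radius and interpolation of a $d$-dimensional state variable on the best possible grid. For $C>1$, up to factors $\varepsilon^{o(1)}$, they give the following worst-case sizes.

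| | Logarithm of the number of states | Number of grid points |
|---|---|---|
| $\beta\kappa\le1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-d/2}$ |
| $\beta\kappa>1$, $m=1$ | $\varepsilon^{-\alpha}$ | $\varepsilon^{-d\alpha}$ |
| $\beta\kappa>1$, $m\ge2$ | between $\varepsilon^{-\alpha}$ and $\varepsilon^{-1}$ | between $\varepsilon^{-d\alpha}$ and $\varepsilon^{-d}$ |

Without ambiguity, the grid size is $\varepsilon^{-d/2}$ for all $\beta$ and $m$. Thus the threshold $\beta C=1$ of [1] is the exact one for uncontrolled chains, and control moves it to $\beta mC=1$. The reason is that, in one period, nature can copy a kink of the value function $C$ times and the controller can copy it $m$ times, while discounting shrinks each copy by $\beta$.

The threshold is determined for every $m$. The exact exponent in the last row remains open, although the two bounds approach each other as $\beta\to1$ or $\kappa\to\infty$.

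## 2 Decision Model

A decision model $(S,A,p,r,\beta)$ has a countable state space $S$, a set $A$ of $m$ actions, a reference kernel $p(y|x,a)$, rewards $|r(x,a,y)|\le1$, and a discount factor $0<\beta<1$. No tail condition is imposed. We write $H=1/(1-\beta)$ and $L=2H^2$, and $\|\cdot\|$ is the supremum norm. Constants in $\lesssim$ and $\asymp$ depend only on $\beta,C,m,d$ unless stated otherwise, and $\varepsilon$ is small.

### 2.1 Uncertainty Ball

For $c\ge1$ let $\mathcal K^c_{xa}$ be the set of probability measures $q\le c\,p(\cdot|x,a)$. For bounded $W:S\to\mathbb R$,
$$
\rho_c(W):=\min_{q\in\mathcal K^c_{xa}}\sum_y q(y)W(y)=\max_{t\in\mathbb R}\{t-c\,\mathbb E(t-W)_+\}, \tag{2.1}
$$
where the expectation is under $p(\cdot|x,a)$. This is the variational formula for Average-Value-at-Risk [4]. The maximum is attained at $t_c(W)=\inf\{t:\mathbb P(W\le t)\ge1/c\}$. The functional $\rho_c$ is monotone, positively homogeneous, commutes with adding constants, and depends only on the law of $W$.

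Put $e(c,W)=\mathbb E(t_c(W)-W)_+$. By (2.1), $c\mapsto\rho_c(W)$ is convex with subgradient $-e(c,W)$. Hence $e$ is nonincreasing in $c$, and
$$
\rho_{c'}(W)-\rho_c(W)=-\int_c^{c'}e(s,W)\,ds. \tag{2.2}
$$
Since quantiles are 1-Lipschitz in the supremum norm, we also have
$$
0\le e(c,W)\le2\|W\|,\qquad |e(c,W)-e(c,W')|\le2\|W-W'\|. \tag{2.3}
$$

### 2.2 Value Function

The robust value at radius $c$ is the unique bounded solution of
$$
v_c(x)=\max_{a}Q_c(x,a),\qquad Q_c(x,a)=\rho_c\big(r(x,a,\cdot)+\beta v_c\big); \tag{2.4}
$$
see [2, 5].

We also consider the robust version of a *convex switching model* [6]. Here $S$ is a finite set of *modes*. A state is a pair $(x,z)$, where $z$ lies in a box $D_x\subset[-1,1]^d$. When the mode moves from $x$ to $y$ under $a$, the reward is $r_{xay}(z)$ and $z$ moves to $F_{xay}(z)\in D_y$. The radius is fixed at $C$, and
$$
v(x,z)=(\mathcal Tv)(x,z):=\max_a\rho_C\Big(y\mapsto r_{xay}(z)+\beta v\big(y,F_{xay}(z)\big)\Big). \tag{2.5}
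$$

**Remark 2.1.** *Error bounds for aggregation go back to Whitt [7]. For one fixed problem, grouping states by their values gives a size independent of the model [8]. Theorem 3.1 asks for more: like the truncation in [1], the finite model must be fixed before the radius is chosen.*

*For continuous states, first-order rates are known for Lipschitz models [9], and second-order rates under concavity or semiconvexity [10, 11]. Conditions resembling $\beta C<1$ were used for projected robust value iteration in [12]. The sample complexity bounds of [13] avoid such conditions but contain an approximation error term. We know of no earlier sharp threshold for the size of the approximation itself.*

**Remark 2.2.** *The proofs borrow several classical ideas: the decomposition of a maximum of differences of convex functions [14], convex envelopes of approximately convex functions [15], and the polytope approximations of [16, 17]. Multiplying oscillations through depth is familiar from neural networks [18]. What is needed here is the exact factor $mC$, in both directions and for nonintegral $C$.*

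## 3 Finite Dimensional Schemes

**Assumption 3.1.** *In a convex switching model:*

*(B1) each $r_{xay}$ is convex, 1-Lipschitz and bounded by 1 in absolute value;*

*(B2) each $F_{xay}$ is affine and 1-Lipschitz.*

Let $N(\varepsilon)$ be the least $N$ with the following property. For every decision model there are a decision model with at most $N$ states, the same $A$ and $\beta$, and a map $\pi$ into its state space, such that its value $\hat v$ satisfies
$$
\sup_{x\in S}\ \sup_{1\le c\le C}|v_c(x)-\hat v_c(\pi(x))|\le\varepsilon .
$$

For a convex switching model, triangulate each $D_x$, let $\Pi$ be piecewise affine interpolation, and solve $\hat v=\Pi\mathcal T\hat v$. On the vertices, this is the finite robust model in which $z$ is rounded at random to a vertex after each step. Let $G(\varepsilon)$ be the least number such that every model admits triangulations with at most $G(\varepsilon)$ vertices per mode and $\|\hat v-v\|\le\varepsilon$. Both definitions count states, not the work needed to find them.

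Set $\alpha^+=\alpha$ if $m=1$, and $\alpha^+=\min\{1,\log\kappa/(2\log(1/\beta))\}$ if $m\ge2$. Define
$$
\Gamma(\varepsilon)=\begin{cases}\varepsilon^{-1/2},&\beta\kappa<1,\\ \big(\varepsilon^{-1}\log(1/\varepsilon)\big)^{1/2},&\beta\kappa=1,\\ \varepsilon^{-\alpha^+},&\beta\kappa>1.\end{cases}
$$

We treat the two settings together. A *section* is either a function $c\mapsto v_c(x)$ on $[1,C]$ or a function $z\mapsto v(x,z)$ on $D_x$. In the first case we also write $z$ for $c$, and every $F_{xay}$ is the identity. A *backup* at $(x,a)$ is the expression inside the maximum in (2.4) or (2.5).

By (2.2), (2.3) and Assumption 3.1, backups and maxima preserve the class of $L$-Lipschitz functions bounded by $H$. All sections, and all value iterates started from zero, belong to this class.

**Lemma 3.1.** *Every section is uniformly within $\varepsilon$ of a difference of two convex functions with Lipschitz constants $\lesssim\varepsilon\,\Gamma(\varepsilon)^2$.*

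*Proof.* For a finitely valued random point $\zeta$, put $J_\zeta f=\mathbb Ef(\zeta)-f(\mathbb E\zeta)$. Call $f$ *$(M,\delta)$-controlled* if there is a convex $M$-Lipschitz function $g$ with
$$
J_\zeta f\le J_\zeta g+\delta\,\mathbb E|\zeta-\mathbb E\zeta|\qquad\text{for all }\zeta. \tag{3.1}
$$

*Step 1: one backup.* Let $Q$ be the backup at $(x,a)$ of $L$-Lipschitz functions $w_y$ bounded by $H$. We claim that there is a convex $2LC$-Lipschitz function $\varphi$ such that, for each $\zeta$, some $q\in\mathcal K^C_{xa}$ satisfies
$$
J_\zeta Q\le J_\zeta\varphi+\beta\sum_yq(y)\,J_\zeta(w_y\circ F_{xay}). \tag{3.2}
$$
Let $q$ be nature's minimizer at $z=\mathbb E\zeta$. In a convex switching model,
$$
Q\le\sum_yq(y)(r_{xay}+\beta w_y\circ F_{xay}),
$$
with equality at $z$. Since $J_\zeta r_{xay}\ge0$, we may take $\varphi=C\sum_yp(y|x,a)r_{xay}$.

When the variable is the radius, put $W_s(y)=r(x,a,y)+\beta w_y(s)$. By (2.3) and the monotonicity of $e$, the function $\psi(s)=2Ls-e(s,W_s)$ is nondecreasing with values in $[0,2LC]$. Let $\varphi$ be a primitive of $\psi$. By (2.2) and (2.3),
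$$
\begin{aligned}
Q(z')&\le\rho_z(W_{z'})-\int_z^{z'}e(s,W_s)\,ds+L(z'-z)^2\\
&\le\sum_yq(y)W_{z'}(y)+\varphi(z')-\varphi(z)-2Lz(z'-z).
\end{aligned}
$$
Setting $z'=\zeta$ and taking expectations proves (3.2).

Now suppose that each $w_y$ is $(M,\delta)$-controlled by $g_y$, normalized to vanish at some point. In (3.2), use $q\le Cp$ for the nonnegative terms $J_\zeta(g_y\circ F_{xay})$, and use $\sum_yq(y)=1$ for the terms containing $\delta$. It follows that
$$
Q\text{ is }(2LC+\beta CM,\ \beta\delta)\text{-controlled}, \tag{3.3}
$$
with control function $\varphi+\beta C\sum_yp(y|x,a)\,g_y\circ F_{xay}$. The factor $C$ multiplies $M$ but not $\delta$.

*Step 2: from control to approximation.* Let $f$ be $L$-Lipschitz and satisfy (3.1). For $h>0$ put
$$
g_h(z)=g(z)+\frac{\delta|z|^2}{2h},\qquad u=g_h-f.
$$
Since $t\le h/2+t^2/(2h)$, we have $J_\zeta u\ge-\delta h/2$. Thus the convex envelope $\bar u(z)=\inf\{\mathbb Eu(\zeta):\mathbb E\zeta=z\}$ is within $\delta h/2$ of $u$.

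On a box, $\operatorname{Lip}\bar u\le\sqrt d\operatorname{Lip}u$. Indeed, one can change the mean of a coordinate of $\zeta$ by moving that coordinate a fixed fraction of the way to an endpoint. The expected displacement then equals the change in the mean.

Hence $f$ is within $\delta h/2$ of $g_h-\bar u$, and both convex functions have Lipschitz constants $\lesssim1+M+\delta/h$. Every section is $(0,L)$-controlled, so taking $h\asymp\varepsilon$ always gives Lipschitz constants $\lesssim1/\varepsilon$.

*Step 3: one action and $\beta C>1$.* Each section is now a backup of sections. Applying (3.3) $T$ times, starting from $(0,L)$, shows that it is $(M_T,L\beta^T)$-controlled with $M_T\lesssim(\beta C)^T$.

Take $h=C^{-T}$ in Step 2. The error is $\lesssim(\beta/C)^T$ and the Lipschitz constants are $\lesssim(\beta C)^T$. With $(\beta/C)^T\asymp\varepsilon$, the latter bound is $\varepsilon^{1-2\alpha}$, as required.

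*Step 4: any number of actions.* We apply (3.3) with $\delta=0$ to the value iterates. Suppose that $Q_a$ is $(M',0)$-controlled by $g_a$, so that $u_a=g_a-Q_a$ is convex. Then
$$
g:=\max_aQ_a+\sum_bu_b=\max_a\Big(g_a+\sum_{b\ne a}u_b\Big)
$$
is convex and $m(M'+L)$-Lipschitz, and $g-\max_aQ_a$ is convex. The $T$-th iterate is therefore $(M_T,0)$-controlled, where
$$
M_0=0,\qquad M_{T+1}=\beta\kappa M_T+3mLC.
$$
It is a difference of two convex $(M_T+L)$-Lipschitz functions and is within $H\beta^T$ of the section.

Choose $\beta^T\asymp\varepsilon$. In the three regimes, $M_T$ is at most of order $1$, $\log(1/\varepsilon)$ and $\varepsilon^{1-\log\kappa/\log(1/\beta)}$, respectively. Together with the last sentence of Step 2, this covers all remaining cases. $\square$

For the lower bounds we construct states with prescribed dips in their sections. Let $\Lambda$ be a finite or infinite arithmetic progression of *test points* with spacing $h$. Suppose that the radius at every test point is at least $C_0>1$. Fix $\eta\in(0,1)$ with
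$$
\gamma:=(1-\eta)C_0>1,\qquad\text{and put}\quad k=1+\lceil1/(\gamma-1)\rceil .
$$

Fix a function $b$ and a number $\sigma>0$. A state has *profile $f$ at level $t$* if its section equals $\beta^t(b+\sigma f)$ on $\Lambda$. Consider a new state with zero rewards and identity maps, whose successors have profiles $f_y$ at level $t$. Its profile at level $t+1$ is
$$
z\mapsto\max_a\rho\big(y\mapsto f_y(z)\big),
$$
where $\rho$ uses the radius at $z$. In particular, a deterministic transition carries a profile to the next level. If fewer than $m$ actions are specified, we repeat one.

Assume that the *basic profiles*
$$
0,\qquad z-s,\qquad s-z,\qquad |z-s|-h\qquad(s\in\Lambda) \tag{3.4}
$$
are available at level 0, and hence at every level. A profile *marks $B\subset\Lambda$ with depth $\Delta$* if it is zero on $\Lambda\setminus B$ and at most $-\Delta$ on $B$. The zero profile marks the empty set.

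**Lemma 3.2.** *(a) Every point of $\Lambda$ can be marked at level 1 with depth $\eta h/2$.*

*(b) Let $E_1,\dots,E_n$ be finite nonempty subsets of $\Lambda$, each entirely to the left of the next, with $n\le(m\gamma)^{T-1}$. Suppose that each is marked at level $t$ with depth $\Delta\le\eta h/2$. Then the union of any subfamily can be marked at level $t+T$ with depth $\Delta/k$.*

*Proof.* Nature can condition on any event of probability at least $1/C_0$, and $1-\eta>1/C_0$.

(a) Move to the profile $|z-s|-h$ with probability $\eta$, and to zero otherwise. At $z\ne s$ both outcomes are nonnegative and nature can select zero. At $z=s$ the result is at most the mean $-\eta h$.

(b) Put $k_1=k$ and $k_{j+1}=m\lfloor\gamma k_j\rfloor$. We show that unions of at most $k_j$ sets can be marked at level $t+j$ with depth $\Delta/k$.

For $j=1$, move to a uniformly chosen state among those marking the selected sets. Off the union, all outcomes vanish. On it, their mean is at most $-\Delta/k$.

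Now let $B$ be a union of at most $k_{j+1}$ sets. By cutting between these sets, divide $\Lambda$ into at most $m$ intervals $\Lambda_a$, each containing at most $\lfloor\gamma k_j\rfloor$ of them. Action $a$ has the following transitions.

- With probability $1-\eta$, choose uniformly $k_j$ of the selected sets lying in $\Lambda_a$, or all of them if there are fewer. Move to a state marking their union.
- With probability $\eta/2$ each, move to the profiles $z-\min\Lambda_a$ and $\max\Lambda_a-z$. On a side of $\Lambda_a$ where no cut was made, use zero instead.

There are three cases for the backup of action $a$.

1. If $z\in\Lambda_a\setminus B$, all outcomes are nonnegative and those of the first kind vanish. The backup is zero.
2. If $z\in\Lambda_a\cap B$, the outcome is at most $-\Delta/k$ with probability at least $(1-\eta)/\gamma=1/C_0$. The backup is at most $-\Delta/k$.
3. If $z\notin\Lambda_a$, one affine outcome is at most $-h$. Nature can keep its weight $\eta/2$ and put all remaining weight on outcomes of the first kind, which are nonpositive. The backup is at most $-\eta h/2\le-\Delta/k$.

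The maximum over actions therefore marks $B$. Finally, with $k_*=1/(\gamma-1)$, we have $k_{j+1}-k_*\ge m\gamma(k_j-k_*)$ and $k_1-k_*\ge1$. Thus $k_T\ge(m\gamma)^{T-1}$. $\square$

**Theorem 3.1.** *Let $C>1$. Then*
$$
\varepsilon^{-1/2}\lesssim\log N(\varepsilon)\lesssim\Gamma(\varepsilon).
$$
*If $\beta\kappa>1$, then also*
$$
\log N(\varepsilon)\gtrsim\big(\varepsilon\log^2(1/\varepsilon)\big)^{-\alpha}. \tag{3.5}
$$
*The finite model in the upper bound can be chosen so that, for every $c\in[1,C]$, its optimal stationary policies are $\varepsilon$-optimal in the original model after composition with $\pi$.*

*Proof. Upper bound.* We use Bronshtein's theorem [19]: on a fixed compact interval, the convex $M$-Lipschitz functions bounded by $M$ have a uniform $\theta$-net of cardinality $\exp(O(\sqrt{M/\theta}))$, for $\theta\le M$.

In Lemma 3.1, normalize the two convex functions so that one vanishes at $c=1$. It follows that the sections of all models can be divided into $\exp(O(\Gamma(\theta)))$ classes of diameter at most $\theta$. Each function $c\mapsto Q_c(x,a)$ is also a section, namely that of an added state whose actions all copy $(x,a)$.

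Group the states by the classes of these $m$ functions. Let $u(x)$ be a representative of the group of $x$. The finite model has states $(u,\ell)$, where $u$ is a representative and $\ell\in\theta\mathbb Z\cap[-1,1]$. Under action $a$, draw $y$ from $p(\cdot|u,a)$ and round $r(u,a,y)$ toward zero to $\ell'\in\theta\mathbb Z$. Collect $\ell'$ and move to $(u(y),\ell')$. Put $\pi(x)=(u(x),0)$.

Since $\rho_c$ depends only on laws, the backup of the function $(u,\ell)\mapsto v_c(u)$ is within $2\theta$ of $Q_c(u,a)$. By contraction,
$$
|\hat Q_c(\pi(x),a)-Q_c(x,a)|\le3H\theta
$$
for all $x,a,c$. An action maximizing $\hat Q_c(\pi(x),\cdot)$ thus loses at most $6H\theta$ in (2.4). The resulting policy loses at most $6H^2\theta$. Take $\theta=\varepsilon/(6H^2)$. The extra coordinate adds only $O(\log(1/\varepsilon))$ to the logarithm of the number of states.

*Lower bounds.* States whose sections are more than $2\varepsilon$ apart must have different images under $\pi$. It suffices to place many such states in one model. Any finitely valued one-time reward in $[-1,1]$ can be realized by transitions to distinct absorbing states with zero reward.

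Put $h=(C-1)/(n+1)$ and $s_j=1+jh$, and let $U$ be uniform on $[0,1]$. For $B\subset\{1,\dots,n\}$ take the one-time reward $-n^{-1}\sum_{j\in B}\mathbf 1\{U\le1/s_j\}$. Nature conditions on $U\le1/c$, so the section is
$$
-\frac1n\sum_{j\in B}\min\{c/s_j,1\}.
$$
Its second difference at $s_j$ with step $h$ equals $h/(ns_j)$ if $j\in B$, and zero otherwise. These $2^n$ sections are therefore pairwise at least $h/(4nC)\asymp n^{-2}$ apart. Hence $\log N(\varepsilon)\gtrsim\varepsilon^{-1/2}$.

For (3.5) we first realize (3.4). Let $\lambda\ge0$ and $1\le\tau\le C$. A one-time reward equal to $w-\lambda\tau$ with probability $1/\tau$, and to $w$ otherwise, has section $w-\lambda\min\{c,\tau\}$. Take $\sigma=1/(2C)$ and $b(c)=-\sigma c$. The four basic profiles correspond, in order, to
$$
(w,\lambda,\tau)=(0,\sigma,C),\quad(-\sigma s,0,C),\quad(\sigma s,2\sigma,C),\quad(\sigma(s-h),2\sigma,s).
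$$
For $1\le s\le C$ and $0<h\le C$, all rewards lie in $[-1,1]$.

For large $T$, choose
$$
\eta=\frac1T,\qquad C_0=C\Big(1-\frac1T\Big),\qquad n=\lfloor(m\gamma)^{T-1}\rfloor,\qquad h=\frac{C-C_0}{n},
$$
and $\Lambda=\{C_0+h,\dots,C_0+nh\}$. Since $\gamma=C(1-1/T)^2$, we have $n\asymp\kappa^T$ and $k\asymp1$.

By Lemma 3.2, all $2^n$ subsets of $\Lambda$ can be marked at level $T+1$. The corresponding sections are pairwise separated by at least
$$
\sigma\beta^{T+1}\frac{\eta h}{2k}\asymp T^{-2}(\beta/\kappa)^T .
$$
Take the largest $T$ for which this exceeds $2\varepsilon$. Then $T\asymp\log(1/\varepsilon)$ and $n\asymp(\varepsilon T^2)^{-\alpha}$, which proves (3.5). $\square$

The next theorem gives the same transition at a single, known radius.

**Theorem 3.2.** *Let Assumption 3.1 hold.*

*(i) If $C=1$, then $G(\varepsilon)\asymp\varepsilon^{-d/2}$ for all $\beta$ and $m$.*

*(ii) If $C>1$, then $\varepsilon^{-d/2}\lesssim G(\varepsilon)\lesssim\Gamma(\varepsilon)^d$.*

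*(iii) If $C>1$ and $\beta\kappa>1$, then $G(\varepsilon)\ge\varepsilon^{-d\alpha'}$ for every $\alpha'<\alpha$ and all sufficiently small $\varepsilon$. For fixed $\alpha'$, models with $O(\log^2(1/\varepsilon))$ modes suffice.*

*The lower bounds hold for every continuous approximation that is affine on the simplices of a triangulation, however it is computed.*

*Proof. Upper bounds.* We first recall, with proof, the following form of the argument of [16, 17]. A convex 1-Lipschitz function $f$ on a box $D\subset[-1,1]^d$ admits a triangulation with $O(\theta^{-d/2})$ vertices such that $0\le\Pi f-f\le\theta$.

Extend $f$ to a convex 1-Lipschitz function on $\mathbb R^d$. For each face $\Phi$ of $D$, including $D$ and its corners, choose a maximal $\sqrt\theta$-separated subset of
$$
\{(z,\xi):z\in\Phi,\ \xi\in\partial f(z)\}.
$$
By monotonicity of $\partial f$, the points $z+\xi$ are also $\sqrt\theta$-separated. They lie in a bounded subset of $\mathbb R^d$, so there are $O(\theta^{-d/2})$ of them. Use the chosen points $z$ as nodes.

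Let $\ell$ be affine and at most $f$ at every node. Let $z$ minimize $f-\ell$ on $D$, and let $\Phi$ be the face containing $z$ in its relative interior. There is $\xi\in\partial f(z)$ such that $\xi-\nabla\ell$ is orthogonal to $\Phi$. For a chosen pair $(z',\xi')$ of that face within $\sqrt\theta$ of $(z,\xi)$,
$$
0\le(f-\ell)(z')\le(f-\ell)(z)+\langle\xi'-\xi,z'-z\rangle\le(f-\ell)(z)+\theta .
$$
Thus $\ell\le f+\theta$ on $D$. The lower convex hull of the values at the nodes therefore lies between $f$ and $f+\theta$. Triangulating its faces proves the assertion.

By Lemma 3.1, a section is within $\varepsilon$ of $f-g$, where $f,g$ are convex and $M$-Lipschitz with $M\asymp\varepsilon\Gamma(\varepsilon)^2$. Apply the assertion to $(f+g)/(2M)$ with $\theta=\varepsilon/(2M)$. The interpolation errors of $f$ and $g$ are nonnegative and sum to at most $\varepsilon$. So $\|\Pi v-v\|\le3\varepsilon$, with $O(\Gamma(\varepsilon)^d)$ vertices per mode.

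Since $\Pi\mathcal T$ is a $\beta$-contraction, $\|\hat v-v\|\le H\|\Pi v-v\|$. Rescaling $\varepsilon$ gives the upper bound in (ii). If $C=1$, (2.5) preserves convexity. We can then take $g=0$ and $M=L$, which gives the upper bound in (i).

*Lower bounds.* We use one observation. Suppose that a continuous piecewise affine function attains its minimum over a compact convex body only in the interior. Then that interior contains a vertex of the triangulation. To see this, take an extreme point of the convex hull of the minimizers. If it lay in the relative interior of a simplex of positive dimension, the function would be constant on that simplex, contradicting extremality.

Consider the one-time reward $|z|^2/(2d)$ on $[-1,1]^d$. Subtract from an $\varepsilon$-approximation the tangent plane of this reward at the center of a ball of radius $3\sqrt{d\varepsilon}$. The observation shows that every such ball inside the cube contains a vertex. This proves $G(\varepsilon)\gtrsim\varepsilon^{-d/2}$.

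For (iii), fix a large $T$ and put $\eta=1/T$, $C_0=C$ and $n=\lfloor(m\gamma)^{T-1}\rfloor$. From now on constants may also depend on $T$. Given $K\ge1$, let
$$
h=\frac1{4n^K+2},\qquad\Lambda=h\mathbb Z,\qquad P_j=\{2h,4h,\dots,2n^jh\}\quad(0\le j\le K).
$$
Work first on the real line, with $b=0$ and $\sigma=1$. The basic profiles are convex and 1-Lipschitz, so they can be used directly as one-time rewards.

Lemma 3.2(a) marks $P_0$. Suppose that $P_j$ is marked. A deterministic transition with $F(z)=z-2ihn^j$ marks $P_j+2ihn^j$ at the next level. Applying Lemma 3.2(b) to these sets for $0\le i<n$ marks $P_{j+1}$.

After $K$ stages we obtain a section $w$ that vanishes at odd multiples of $h$ and is at most $-\Delta_K$ on $P_K$, where
$$
\Delta_K=\beta^{1+K(T+1)}\,\frac{\eta h}{2k^K}\asymp\Big(\frac{\beta^{T+1}}{kn}\Big)^K .
$$
Each stage uses $O(1)$ marking modes, and $O(K)$ modes to carry basic profiles to the required levels. There are therefore $O(K^2)$ modes.

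Restrict the last mode to $[0,1/2]$. The total shift along any path is less than $1/2$, and the mode graph is acyclic apart from absorption. We can therefore choose the other domains inside $[-1/2,1/2]$, with each $F_{xay}$ mapping $D_x$ into $D_y$. All points $s$ used in (3.4) lie in $[0,1/2]$. Thus Assumption 3.1 holds and $|w|\le1$.

In dimension $d$, take one copy of this model for each coordinate, leaving the other coordinates unchanged. Add a mode with domain $[0,1/2]^d$. It enters each copy with probability $1/(dC)$ and reward $-1$. Otherwise it is absorbed with one-time reward $1$. Nature puts weight $1/d$ on each copy, so its section is
$$
-1+\frac\beta d\sum_{i=1}^dw(z_i).
$$

Consider the $n^{dK}$ cubes of side $2h$ centered at the points of $P_K^d$. On each of them, the minimum of this section is at least $\beta\Delta_K/d$ below its minimum on the boundary. If $\beta\Delta_K/d>2\varepsilon$, the observation puts a vertex of any $\varepsilon$-approximation inside every cube. Taking the largest such $K$ gives
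$$
G(\varepsilon)\gtrsim\varepsilon^{-d\alpha_T},\qquad\alpha_T=\frac{\log n}{\log(kn/\beta^{T+1})}.
$$
As $T\to\infty$, $k$ remains bounded and $T^{-1}\log n\to\log\kappa$. Hence $\alpha_T\to\alpha$, and choosing $T$ with $\alpha_T>\alpha'$ proves (iii). $\square$

**Example 3.1.** *Example 3.1 of [1] has one action, $\beta=1/2$ and $C=2$. Its worst-case cost is stated there to be infinite, but it equals $\sum_{t\ge0}2\cdot2^{-t}=4$. These parameters are nevertheless critical. For $m=1$ and $\beta=1/2$, the worst-case grid size is $\varepsilon^{-d/2+o(1)}$ precisely when $C\le2$. At $C=4$ it is $\varepsilon^{-2d/3+o(1)}$.*

*With control, the change occurs immediately. Let $m=2$ and $\beta=0.99$. Without ambiguity, $O(\varepsilon^{-d/2})$ grid points per mode always suffice. For every $C>1$,*
$$
\alpha>\frac{\log2}{\log(2/0.99)}>0.98,
$$
*so some models require at least $\varepsilon^{-0.98d}$ points as $\varepsilon\to0$. This holds even at radii satisfying $\beta C<1$.*

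## References

[1] Uğurlu, K. (2019). *Finite state approximations for robust Markov decision processes.* Preprint.

[2] Iyengar, G. (2005). *Robust dynamic programming.* Mathematics of Operations Research 30, 257–280.

[3] Nilim, A., El Ghaoui, L. (2005). *Robust control of Markov decision processes with uncertain transition matrices.* Operations Research 53, 780–798.

[4] Rockafellar, R. T., Uryasev, S. (2002). *Conditional value-at-risk for general loss distributions.* Journal of Banking and Finance 26, 1443–1471.

[5] Ruszczyński, A. (2010). *Risk-averse dynamic programming for Markov decision processes.* Mathematical Programming 125, 235–261.

[6] Hinz, J. (2014). *Optimal stochastic switching under convexity assumptions.* SIAM Journal on Control and Optimization 52, 164–188.

[7] Whitt, W. (1978). *Approximations of dynamic programs, I.* Mathematics of Operations Research 3, 231–243.

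[8] Hutter, M. (2016). *Extreme state aggregation beyond Markov decision processes.* Theoretical Computer Science 650, 73–91.

[9] Saldi, N., Yüksel, S., Linder, T. (2017). *On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces.* Mathematics of Operations Research 42, 945–978.

[10] Santos, M. S., Vigo-Aguiar, J. (1998). *Analysis of a numerical dynamic programming algorithm applied to economic models.* Econometrica 66, 409–426.

[11] Gaubert, S., McEneaney, W., Qu, Z. (2011). *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms.* IEEE Conference on Decision and Control.

[12] Tamar, A., Mannor, S., Xu, H. (2014). *Scaling up robust MDPs using function approximation.* International Conference on Machine Learning.

[13] Li, M., Hu, Y., Kuhn, D., Li, Y. (2026). *Robust Markov decision processes on continuous state spaces.* arXiv:2605.28706.

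[14] Hartman, P. (1959). *On functions representable as a difference of convex functions.* Pacific Journal of Mathematics 9, 707–713.

[15] Hyers, D. H., Ulam, S. M. (1952). *Approximately convex functions.* Proceedings of the American Mathematical Society 3, 821–828.

[16] Dudley, R. M. (1974). *Metric entropy of some classes of sets with differentiable boundaries.* Journal of Approximation Theory 10, 227–236.

[17] Bronshtein, E. M., Ivanov, L. D. (1975). *The approximation of convex sets by polyhedra.* Siberian Mathematical Journal 16, 852–853.

[18] Telgarsky, M. (2016). *Benefits of depth in neural networks.* Conference on Learning Theory.

[19] Bronshtein, E. M. (1976). *ε-entropy of convex sets and functions.* Siberian Mathematical Journal 17, 393–398.
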